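# Exact Integer Conversion of Generic Switched Controllers Needs Many Re-encryptions or Exponentially Many Scheduler States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-output linear time-invariant controller can be given an integer state matrix, and so be run indefinitely over homomorphically encrypted data, by re-encrypting one message per step. We show that this saving is lost when the controller switches between modes. We consider conversions that preserve the input-output relation exactly, have any order, re-encrypt at most $r$ freely chosen scalars in each step, and select their matrices by a finite automaton driven by the mode. For almost every single-input single-output controller with $n$ states and two modes, the automaton needs $2^{\Omega(n/r)}$ states reachable at the same time, once $n/r$ exceeds an absolute constant. Conversely, $2^{n/r}$ such states suffice. If the matrices depend only on time and the current mode, then $\lceil n/2\rceil$ messages suffice, and almost every controller with $g$ modes needs at least $\lceil n/2\rceil-n/\sqrt{2g}$. Both lower bounds also hold for dense sets of rational controllers.

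## I. Introduction

Homomorphic encryption lets a remote computer evaluate a feedback law without seeing the signals. The main difficulty for dynamic controllers is that repeated multiplication by a non-integer state matrix exhausts the plaintext space. One remedy is to have the key holder decrypt, round and re-encrypt all $n$ state components at every step [1]. Another is to use an integer state matrix [2].

Kim, Shim and Han [3] showed that output injection and a change of coordinates give any linear time-invariant controller an integer state matrix, with the same input-output relation. For a single output, this lowers the number of re-encrypted messages from $n$ to one. Later work made the re-encryption intermittent [4] or used input-output histories as the state [5], [6]. Re-encryption can also be avoided, by approximating the controller with a time-varying one [7] or by redesigning it for a known plant [8]. The limitations of integer state matrices have been studied for time-invariant systems without re-encryption [9], [10]. We know of no lower bound on the number of re-encrypted messages that grows with the order of a single-output controller.

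Many controllers, however, are gain-scheduled, and pole placement must then make several matrices integer in compatible coordinates. One may try an input-output model instead. Its coefficients are known to depend on past values of the scheduling signal [11], [12], so tabulating them takes exponential space. This leaves open whether extra states, other integer matrices, a clock, or better re-encrypted signals can remove that dependence.

In this paper, we prove that they cannot. We allow all of these, and let a finite automaton, the *scheduler*, select the matrices. Its *width* $W$ is the largest number of states reachable at one time, so a clock costs nothing. Let $r$ bound the number of scalars re-encrypted in each step. The results are as follows.

- Every switched controller can be converted with $r=\lceil n/(h+2)\rceil$ if the scheduler keeps a clock and the last $h$ modes (Theorem 1).
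- With such a scheduler, almost every controller with $g$ modes needs $r(h+1)\ge\lceil n/2\rceil-n/\sqrt{2g}$ (Theorem 2). For $h=0$ and $g>n^2/2$, the optimum is thus exactly $\lceil n/2\rceil$.
- With any scheduler, almost every controller with two or more modes needs $\log_2W\ge c_1n/r-c_2$, for absolute constants $c_1,c_2>0$ (Theorem 3). For a fixed number of modes, this matches Theorem 1 up to constants.

In particular, keeping the single message of [3] takes exponentially many scheduler states as soon as there are two modes. The bounds concern exact conversions, as in [3, Lemma 1], and the largest number of messages in a step. They do not concern the average number, or approximations whose order or integer matrices change with the accuracy.

The proofs use a non-archimedean absolute value to turn a conversion into a family of subspaces that shrinks from the whole space to zero, in a way reminiscent of graph searching [13]. Theorem 2 then follows from a dimension count of the kind used for generic dimension expanders [14]. For Theorem 3, we pass from subspaces to projectors as Lubotzky and Zelmanov do [15], and obtain tail bounds from tensor powers as in [16]. We combine this with Maurey's martingale argument [17] and Kassabov's expanders [18]. A related class of matrix tuples, the rank-one perturbations of jointly nilpotent tuples, appears in [19] in connection with noncommutative polynomials.

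Section II formulates the problem. Section III gives the construction and the lower bounds. Section IV contains examples, and Section V concludes.

*Notation:* The set of modes is $\Sigma=\{1,\dots,g\}$, with $g\ge2$. For a word $w=\sigma_1\cdots\sigma_k$, we write $|w|=k$ and $F_w=F_{\sigma_k}\cdots F_{\sigma_1}$. The word $1^k$ repeats mode 1, and $\mathbf e_i$ is the $i$-th unit vector. For a matrix $U$ and subspaces $X,Y$ of $\Bbbk^n$, where $\Bbbk$ is a field, the *defect*
$$\operatorname{def}(U;X,Y):=\dim(UX+Y)-\dim Y$$
is the rank of the map $X\to\Bbbk^n/Y$ induced by $U$. It does not increase when $X$ shrinks or $Y$ grows, and
$$\operatorname{def}(U'U;X,Y')\le\operatorname{def}(U;X,Y)+\operatorname{def}(U';Y,Y').\tag{1}$$

## II. Preliminaries and Problem Formulation

### A. Algebraic Tools

An absolute value $|\cdot|_*$ on a field is *non-archimedean* if $|a+b|_*\le\max\{|a|_*,|b|_*\}$. Every integer then has absolute value at most one. The *residue field* is the ring $\{|a|_*\le1\}$ modulo the ideal $\{|a|_*<1\}$. We write $\bar a$ for the residue of $a$, and $\|z\|_*=\max_i|z_i|_*$. Three known facts will be used.

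**F1:** A non-archimedean absolute value extends to any larger field [20]. (Use the Gauss extension along a transcendence basis, and then extend algebraically.)

**F2:** A first-order sentence in the language of rings that holds in $\mathbb C$ holds in every algebraically closed field of characteristic zero or of sufficiently large characteristic [21, Section 2.2].

**F3:** There are absolute constants $L\in\mathbb N$ and $\kappa\in(0,1)$ with the following property. For every $m$, there are $\pi_0,\dots,\pi_{L-1}\in\mathrm{Sym}(m)$ such that
$$\max_j\|\pi_j\xi-\xi\|\ge\kappa\|\xi\|$$
for every vector $\xi$ of every unitary representation of $\mathrm{Sym}(m)$ without nonzero invariant vectors. This is [18, Theorem 3], stated in terms of Kazhdan constants.

### B. Problem Formulation

Consider the controller
$$x(t+1)=F_{\sigma(t)}x(t)+Gy(t),\qquad u(t)=Hx(t),\qquad x(0)=0,\tag{2}$$
with state $x(t)\in\mathbb R^n$, scalar input $y(t)$, scalar output $u(t)$, and an arbitrary mode sequence $\sigma(t)\in\Sigma$.

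**Assumption 1.** The pair $(F_1,G)$ is controllable and the pair $(F_1,H)$ is observable.

We call (2) *generic* if Assumption 1 holds and the $gn^2$ entries of $F_1,\dots,F_g$ are algebraically independent over $\mathbb Q$. Lebesgue almost every controller is generic.

A *scheduler* is a finite set $\mathcal S$ with an initial state $s_0$ and an update $s(t+1)=\delta(s(t),\sigma(t))$. Extending $\delta$ to words, let
$$\mathcal S_t:=\{\delta(s_0,w):|w|=t\},\qquad W:=\max_t|\mathcal S_t|.$$
The scheduler has *window* $h$ if $\delta(s_0,w)$ is determined by $|w|$ and the last $h$ letters of $w$. In that case $W\le g^h$.

**Definition 1.** A *conversion of (2) with $r$ messages* consists of a scheduler and a system of any order $N$,
$$\begin{aligned}
z(t+1)&=Z_{s,\sigma}z(t)+B_{s,\sigma}y(t)+R_{s,\sigma}v(t),\qquad z(0)=0,\\
v(t)&=C_{s,\sigma}z(t)+D_{s,\sigma}y(t)\in\mathbb R^r,\\
\hat u(t)&=\hat H_{s,\sigma}z(t)+\hat J_{s,\sigma}y(t),
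\end{aligned}\tag{3}$$
where $(s,\sigma)=(s(t),\sigma(t))$. Every $Z_{s,\sigma}$ must be an integer matrix, and $\hat u=u$ must hold for all input and mode sequences.

The signal $v$ is the one that is re-encrypted. All matrices other than $Z_{s,\sigma}$ may be real, since they act on freshly encrypted data or just before decryption, where scale factors do not accumulate. State re-encryption [1] is the case $Z_{s,\sigma}=0$ and $r=n$. For a single mode, [3, Lemma 1] gives $r=1$ with $v=u$ and $|\mathcal S|=1$.

The problem is to find which pairs $(r,W)$ are possible when there are several modes.

### C. Re-encrypting the Output Alone

A simple example explains why Definition 1 lets the designer choose $v$. Take distinct primes $p_1,\dots,p_{n-1}$, and let $G=\mathbf e_1$, $H=\mathbf e_n^\top$, $F_1\mathbf e_n=F_2\mathbf e_n=0$, and
$$F_1\mathbf e_i=\mathbf e_{i+1},\qquad F_2\mathbf e_i=\mathbf e_{i+1}/\sqrt{p_i}\qquad(i<n).$$

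**Proposition 1.** In any conversion of this controller with $v=u$, the matrices $B_{s,\sigma}$ and $\hat H_{s,\sigma}$ together contain at least $2^{(n-1)/2}$ distinct numbers.

*Proof:* Apply a unit impulse at time zero. Then $v(t)=u(t)=0$ for $t<n$, so $\hat u(n)$ is an integer combination of products of two of these numbers. As the modes vary, $u(n)$ takes the $2^{n-1}$ values $\prod_{i\in I}p_i^{-1/2}$, for $I\subseteq\{1,\dots,n-1\}$. These values are linearly independent over $\mathbb Q$. ∎

This argument needs the output to stay zero for $n$ steps. It says nothing about typical controllers, and it fails once an internal signal may be re-encrypted. The next section treats the general case.

## III. Main Result

### A. Conversion by Staggered Re-encryption

As in [4], we keep a copy of the state at every $k$-th step. We re-encrypt that copy in $k$ pieces, one per step.

**Theorem 1.** For every controller (2) and every $h\ge0$, there is a conversion with window $h$ and $r=\lceil n/(h+2)\rceil$ messages. Its state matrices have entries in $\{0,1\}$, and its order is at most $(n+1)g^{2h+3}$.

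*Proof:* Let $k=h+2$. Choose $Q_0,\dots,Q_{k-1}\in\{0,1\}^{r\times n}$ with $\sum_iQ_i^\top Q_i=I_n$. The scheduler stores $t\bmod k$ and the last $h$ modes. The state $z$ has one slot $(z^x_w,z^y_w)\in\mathbb R^n\times\mathbb R$ for each word with $|w|\le2k-2$, which gives the stated order.

Write $t=\tau-1+i$, where $\tau$ is a multiple of $k$ and $0\le i<k$. The update at time $t$ has three parts.

1. Move the content of each slot $w$ to the slot $w\sigma(t)$, discarding it if $|w|=2k-2$. All other slots become zero.
2. Write $y(t)$ into the $y$-part of the slot of the empty word.
3. Add $Q_i^\top v(t)$ to the $x$-part of the slot $\sigma(\tau)\cdots\sigma(t)$, where $v(t)=Q_ix(\tau)$.

The first part is a $\{0,1\}$-matrix that depends only on $\sigma(t)$. The word in the third part has length $i\le h+1$, so it is determined by $s(t)$ and $\sigma(t)$.

It remains to show, by induction on $t$, that $v(t)$ and $u(t)$ have the form required in (3). Regard $x$ and $y$ as zero at negative times. At time $t$, all $k$ pieces of $x(\tau-k)$ have arrived. This vector lies in the slot $\sigma(\tau-k)\cdots\sigma(t-1)$, and the other $x$-parts with labels of that length are zero. Likewise, $y(t')$ lies in the slot $\sigma(t'+1)\cdots\sigma(t-1)$ for $\tau-k\le t'<t$. Hence
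$$x(t)=\sum_{|w|=k-1+i}F_wz^x_w(t)+\sum_{|w|<k-1+i}F_wG\,z^y_w(t),\tag{4}$$
which gives $u(t)=Hx(t)$.

For $i=0$, we have $x(\tau)=F_{\sigma(t)}x(t)+Gy(t)$. For $i\ge1$, we obtain $x(\tau)$ from (4) by omitting the words shorter than $i-1$ and deleting the last $i-1$ letters of $w$ in each factor $F_w$. In both cases, the coefficients depend only on $i$ and $\sigma(t)$. ∎

**Remark 1.** With window $2k-2$, the scheduler knows the labels of all occupied slots. One slot per word length is then enough, and the order falls to $(n+1)(2k-1)$. Thus width $g^{O(n/r)}$ is attainable with polynomial order.

### B. From Integer Matrices to Subspaces

We look for an absolute value under which the controller expands its state. An integer matrix cannot expand anything, so the $r$ re-encrypted signals must account for the difference.

Let $U_1,\dots,U_g$ be integer matrices. We say that (2) *reduces to* $(U_\sigma)$ if there are a non-archimedean absolute value on $\mathbb R$ and a number $\lambda\in\mathbb R$ with $|\lambda|_*>1$ such that all entries of $F_\sigma/\lambda-U_\sigma$ have absolute value less than one, for every $\sigma$. The residue field is denoted by $\Bbbk$.

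**Proposition 2.** Fix integer matrices $(U_\sigma)$.

(a) Every generic controller reduces to $(U_\sigma)$, with $\Bbbk$ of characteristic zero.

(b) For every $p_0$, there is a dense set of rational controllers that satisfy Assumption 1 and reduce to $(U_\sigma)$, with $\Bbbk$ of characteristic greater than $p_0$.

*Proof:* (a) Choose $\lambda\in\mathbb R$ transcendental over the field generated by the entries of the $F_\sigma$. Let $K$ be the field generated by the entries of $\Xi_\sigma:=F_\sigma-\lambda U_\sigma$. Since $K(\lambda)$ has transcendence degree $gn^2+1$, the number $\lambda$ is transcendental over $K$. Give $K(\lambda)$ the absolute value $2^{\deg_\lambda}$, which is trivial on $K$, and extend it to $\mathbb R$ by F1. The entries of $F_\sigma/\lambda-U_\sigma=\Xi_\sigma/\lambda$ then have absolute value at most $1/2$.

(b) Start from a rational controller $(F^0_\sigma,G,H)$ satisfying Assumption 1. Put $F_\sigma=F^0_\sigma+U_\sigma/p$, where $p>p_0$ is a prime dividing no denominator in the $F^0_\sigma$. Use $\lambda=1/p$ and an extension of the $p$-adic absolute value. As $p$ grows, $F_\sigma$ tends to $F^0_\sigma$, and Assumption 1 eventually holds. ∎

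The next lemma removes the order $N$ and all the real matrices from the problem.

**Lemma 1.** Suppose that (2) satisfies Assumption 1, reduces to $(U_\sigma)$, and has a conversion with $r$ messages. Let $s_*=\delta(s_0,1^n)$. Then there are subspaces $X(t,s)\subseteq\Bbbk^n$, for $t\ge0$ and $s\in\mathcal S$, such that $X(0,s_*)=\Bbbk^n$, all $X(t,s)$ are zero for large $t$, and
$$\operatorname{def}\big(U_\sigma;X(t,s),X(t+1,\delta(s,\sigma))\big)\le r\quad\text{for all }t,s,\sigma.\tag{5}$$

*Proof:* Let $\Gamma_s$ be the set of pairs $(x,z)\in\mathbb R^n\times\mathbb R^N$ such that, with zero input, (2) started at $x$ and (3) started at $(s,z)$ give the same output for every mode sequence. This is a linear subspace, and
$$(x,z)\in\Gamma_s\ \Longrightarrow\ \big(F_\sigma x,\,(Z_{s,\sigma}+R_{s,\sigma}C_{s,\sigma})z\big)\in\Gamma_{\delta(s,\sigma)}.\tag{6}$$

By controllability, any $x$ is reached in $n$ steps of mode 1. The same input takes (3) to some $z$ with $(x,z)\in\Gamma_{s_*}$. Choose $M>0$ so that each $\mathbf e_i$ has such a partner with $\|z\|_*\le M$. By observability, $x$ is a linear function of $n$ outputs under mode 1. So there are matrices $\Pi_s$ such that $x=\Pi_sz$ on $\Gamma_s$.

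Define
$$\begin{aligned}
\mathcal M(t,s)&:=\{(x,z)\in\Gamma_s:\ \|x\|_*\le1,\ \|z\|_*\le M|\lambda|_*^{-t}\},\\
X(t,s)&:=\{\bar x:(x,z)\in\mathcal M(t,s)\}.
\end{aligned}$$
The set $\mathcal M(t,s)$ is closed under linear combinations with coefficients of absolute value at most one. Thus $X(t,s)$ is a subspace, and $X(0,s_*)=\Bbbk^n$ by the choice of $M$. There are finitely many matrices $\Pi_s$, so for large $t$ every pair in $\mathcal M(t,s)$ has $\|x\|_*<1$. Then $X(t,s)=0$.

To prove (5), take any $r+1$ pairs $(x_j,z_j)\in\mathcal M(t,s)$. The vectors $C_{s,\sigma}z_j\in\mathbb R^r$ satisfy a nontrivial relation $\sum_j\alpha_jC_{s,\sigma}z_j=0$, which we scale so that $\max_j|\alpha_j|_*=1$. The pair $(x,z)=\sum_j\alpha_j(x_j,z_j)$ lies in $\mathcal M(t,s)$ and has $C_{s,\sigma}z=0$. Since $Z_{s,\sigma}$ is an integer matrix, $\|Z_{s,\sigma}z\|_*\le\|z\|_*$. Dividing (6) by $\lambda$ therefore gives
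$$(F_\sigma x/\lambda,\ Z_{s,\sigma}z/\lambda)\in\mathcal M(t+1,\delta(s,\sigma)).$$
Taking residues, we find $U_\sigma\sum_j\bar\alpha_j\bar x_j\in X(t+1,\delta(s,\sigma))$, where some $\bar\alpha_j$ is nonzero. Hence the images of any $r+1$ vectors of $X(t,s)$ are dependent modulo $X(t+1,\delta(s,\sigma))$, which is (5). ∎

We apply the lemma at the last time when one of these subspaces is still large.

**Lemma 2.** Under the hypotheses of Lemma 1, let $E_0,E_1,\ldots\subseteq\Bbbk^n$ be subspaces of dimension $m$ with $U_\sigma E_t\subseteq E_{t+1}$ for all $\sigma$ and $t$. Let $1\le a\le m$. Then there are a time $t_0$, a state $s\in\mathcal S_{n+t_0}$, and a subspace $X\subseteq E_{t_0}$ of dimension $a$ with the following property. For every $k\ge1$, there are subspaces $Y_{s'}\subseteq E_{t_0+k}$ of dimension $a-1$, indexed by the at most $W$ states $s'$ reachable from $s$ in $k$ steps, such that
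$$\operatorname{def}(U_w;X,Y_{\delta(s,w)})\le rk\quad\text{for all }w\in\Sigma^k.\tag{7}$$

*Proof:* The subspaces $X'(t,s):=X(t,s)\cap E_t$ also satisfy (5). Indeed, for $x\in E_t$, the vector $U_\sigma x$ lies in $X'(t+1,s')$ exactly when it lies in $X(t+1,s')$.

Let $d(t):=\max_{|w|=t}\dim X'(t,\delta(s_*,w))$. Then $d(0)=m$, and $d(t)=0$ for large $t$. Let $t_0$ be the last time with $d(t_0)\ge a$. Choose $s$ attaining this maximum, and choose $X\subseteq X'(t_0,s)$ of dimension $a$.

If $s'$ is reachable from $s$ in $k\ge1$ steps, then $s'\in\mathcal S_{n+t_0+k}$ and $\dim X'(t_0+k,s')\le a-1$. Enlarge this subspace within $E_{t_0+k}$ to obtain $Y_{s'}$. Now (1) and (5) give (7). ∎

### C. Schedulers with a Finite Window

A scheduler with window $h$ forgets the mode that occurred $h+1$ steps earlier. One pair of subspaces must then serve all $g$ modes.

**Theorem 2.** For every generic controller with $g$ modes, any conversion with window $h$ and $r$ messages satisfies
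$$r(h+1)\ge\Big\lceil\frac n2\Big\rceil-\frac n{\sqrt{2g}}.\tag{8}$$
The same holds for a dense set of rational controllers.

*Proof:* Let $a=\lceil n/2\rceil$ and $b=n-a+1\ge a$. Let $\rho$ be the largest integer strictly below the right side of (8). We may assume that $\rho\ge0$.

Call $(U_\sigma)$ *degenerate* over a field if there are subspaces $X$ and $Y$, of dimensions $a$ and $a-1$, with $\operatorname{def}(U_\sigma;X,Y)\le\rho$ for all $\sigma$. For fixed $X,Y\subseteq\mathbb C^n$, this requires a $b\times a$ block of each $U_\sigma$ to have rank at most $\rho$. The codimension of that condition is
$$g(a-\rho)(b-\rho)\ge g(a-\rho)^2>n^2/2.$$
The pairs $(X,Y)$ form a variety of dimension $a(n-a)+b(n-b)\le n^2/2$. So the tuples that are degenerate over $\mathbb C$ lie in a proper algebraic subset.

Choose an integer tuple outside this subset with $\det U_1\ne0$. By F2, it remains nondegenerate, with $U_1$ invertible, over every algebraically closed field of zero or sufficiently large characteristic. The same is then true over their subfields. By Proposition 2, it suffices to treat controllers that satisfy Assumption 1 and reduce to this tuple over such a field.

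Apply Lemma 2 with $E_t=\Bbbk^n$ and $k=h+1$. The words $\sigma1^h$, for $\sigma\in\Sigma$, all lead from $s$ to the same state $s'$. With $Y=U_1^{-h}Y_{s'}$, inequality (7) gives $\operatorname{def}(U_\sigma;X,Y)\le r(h+1)$ for all $\sigma$. Hence $r(h+1)>\rho$, which is (8). ∎

**Corollary 1.** For a generic controller with $g>n^2/2$ modes, the least number of messages among conversions of width one is exactly $\lceil n/2\rceil$.

*Proof:* Width one is the same as window zero. Apply Theorems 1 and 2 with $h=0$, noting that $n/\sqrt{2g}<1$. ∎

### D. Two Modes and Arbitrary Schedulers

Theorem 2 says almost nothing for $g=2$, and a scheduler need not store a window of modes. To handle both points, we construct two matrices for which any one subspace $Y$ can serve only an exponentially small fraction of the words in (7).

Let $m$ be even. Take the permutations of F3, with indices modulo $L$, and identify them with $m\times m$ permutation matrices. For a starting index $t_0$ and a word $w=\sigma_1\cdots\sigma_k\in\{1,2\}^k$, put
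$$\pi_w:=\pi_{t_0+k-1}^{\sigma_k-1}\cdots\pi_{t_0}^{\sigma_1-1}.$$
Thus the letter 2 applies the next permutation, and the letter 1 skips it.

**Lemma 3.** There are absolute constants $c_3>0$ and $c_4\ge1$ such that the following holds. For every $t_0$, every $1\le k\le m$, and all subspaces $X,Y\subseteq\mathbb C^m$ of dimension $m/2$, a uniformly random $w\in\{1,2\}^k$ satisfies
$$\Pr\big[\operatorname{def}(\pi_w;X,Y)\le m/8\big]\le c_4\exp(-c_3k).$$

*Proof:* By enlarging $c_4$, we may assume that $m\ge10$. Let $P_X$ and $P_Y$ be the orthogonal projectors. The matrices $\Phi=2P_X-I$ and $\Psi=2P_Y-I$ are Hermitian, unitary and traceless. Define
$$f(\pi):=\frac1m\operatorname{tr}(\Psi\pi\Phi\pi^{-1})=\frac4m\operatorname{tr}(P_YP_{\pi X})-1\in[-1,1].$$
If the defect is at most $m/8$, then $\operatorname{tr}(P_YP_{\pi X})\ge\dim(\pi X\cap Y)\ge3m/8$, and so $f(\pi)\ge1/2$. We bound the moments of $f$ for a uniform permutation and then transfer the bound to $\pi_w$.

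*Uniform permutations.* Let $P_{\mathbf 1}$ project onto the all-ones vector. Put $\phi=\operatorname{tr}(P_{\mathbf 1}\Phi)$ and $\psi=\operatorname{tr}(P_{\mathbf 1}\Psi)$, both in $[-1,1]$. The mean of $\pi\Phi\pi^{-1}$ commutes with all permutations and is traceless, so it equals
$$\phi P_{\mathbf 1}-\frac{\phi}{m-1}(I-P_{\mathbf 1}).$$
It follows that $|\mathbb E_\pi f|=|\phi\psi|/(m-1)\le1/8$.

A transposition differs from the identity by a matrix of rank one. Composing $\pi$ with it changes $\pi\Phi\pi^{-1}$ by a matrix of rank at most two and operator norm at most two, and so changes $f$ by at most $4/m$.

Now reveal $\pi(1),\dots,\pi(m)$ in turn. Two choices for the next value give sets of permutations matched by a transposition. The martingale of conditional means of $f$ therefore has increments bounded by $4/m$. Azuma's inequality gives $\Pr[|f|>1/4]\le2\exp(-m/2048)$. Hence, for every integer $j\ge0$,
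$$\mathbb E_\pi f^{2j}\le16^{-j}+2\exp(-m/2048).\tag{9}$$

*Random words.* In any unitary representation, the mean of $\pi_w$ is a product of $k$ consecutive operators $(I+\pi_i)/2$. It fixes the invariant vectors and preserves their orthogonal complement.

Let $\xi_0$ be a unit vector in that complement, and apply any $L$ consecutive factors. Write $\xi_{i+1}=(\xi_i+\pi'_i\xi_i)/2$, where $\pi'_0,\dots,\pi'_{L-1}$ are the generators in the order used. Let $d_i=\|\xi_{i+1}-\xi_i\|$. The parallelogram law gives $\|\xi_L\|^2=1-\sum_id_i^2$. Moreover,
$$\|\pi'_i\xi_0-\xi_0\|\le2d_i+2\|\xi_i-\xi_0\|\le2\sum_ld_l\le2\Big(L\sum_ld_l^2\Big)^{1/2}.$$
By F3, $\|\xi_L\|\le\theta:=(1-\kappa^2/(4L))^{1/2}<1$. The mean of a uniform permutation is the projector onto the invariant vectors. So the two means differ by at most $\theta^{\lfloor k/L\rfloor}$ in operator norm.

Apply this to the $2j$-th tensor power of the conjugation action on matrices, with the Hilbert–Schmidt inner product. The function $f^{2j}$ is the matrix coefficient of this representation between the unit vectors $(\Phi/\sqrt m)^{\otimes2j}$ and $(\Psi/\sqrt m)^{\otimes2j}$. Therefore
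$$\mathbb E_wf(\pi_w)^{2j}\le\mathbb E_\pi f^{2j}+\theta^{\lfloor k/L\rfloor}.\tag{10}$$

Since $k\le m$, there are absolute constants $c_5,c_6>0$ with $2\exp(-m/2048)+\theta^{\lfloor k/L\rfloor}\le c_6\exp(-c_5k)$. Markov's inequality, (9) and (10) give
$$\Pr[f(\pi_w)\ge1/2]\le4^{-j}+4^jc_6\exp(-c_5k).$$
For $j=\lfloor c_5k/(2\ln4)\rfloor$, the right side is at most $(4+c_6)\exp(-c_5k/2)$. ∎

We can now prove the main theorem.

**Theorem 3.** There are absolute constants $c_1,c_2>0$ such that, for every generic controller with $g\ge2$ modes, any conversion with $r\ge1$ messages has width satisfying
$$\log_2W\ge c_1\frac nr-c_2,\tag{11}$$
whatever its order. The same holds for a dense set of rational controllers. Conversely, every controller has a conversion with $r$ messages and $\log_2W\le(n/r)\log_2g$.

*Proof:* The last claim is Theorem 1 with $h=\max\{0,\lceil n/r\rceil-2\}$.

For the lower bound, we may assume that $n\ge2L$, by enlarging $c_2$. Let $m$ be the largest even integer with $Lm\le n$. Split the coordinates into $L$ blocks of size $m$ and a remainder. Let $E_t$ be the coordinate subspace of block $t\bmod L$.

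Define $U_1$ to map each $E_t$ to $E_{t+1}$ by the identity, and $U_2$ to do so by $\pi_t$. Both fix the remainder. Put $U_\sigma=U_1$ for $\sigma>2$. For $w\in\{1,2\}^k$, the map $U_w:E_{t_0}\to E_{t_0+k}$ is then $\pi_w$.

Lemma 3 and a union bound give the following statement over $\mathbb C$:

> Let $1\le k\le m$, and let $X,Y_1,\dots,Y_\ell$ have dimension $m/2$. If every $w\in\{1,2\}^k$ satisfies $\operatorname{def}(\pi_w;X,Y_i)\le m/8$ for some $i$, then $\ell\ge c_4^{-1}\exp(c_3k)$.

For fixed $n$, this asserts that certain rank conditions have no solution, for finitely many values of $k$, $\ell$ and $t_0\bmod L$. By F2, it also holds over every field of zero or sufficiently large characteristic. By Proposition 2, it suffices to treat controllers that satisfy Assumption 1 and reduce to $(U_\sigma)$ over such a field.

Let $k=\lfloor m/(8r)\rfloor$. If $k\ge1$, apply Lemma 2 with $a=m/2$, and enlarge each $Y_{s'}$ within its block to dimension $m/2$. There are at most $W$ of these subspaces. By (7), every word has defect at most $rk\le m/8$ for one of them. Hence
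$$W\ge c_4^{-1}\exp(c_3k).$$
This is trivially true for $k=0$ as well. Since $k\ge n/(8Lr)-2$, inequality (11) follows. ∎

**Remark 2.** If a set of matrices is encrypted in advance for each pair $(s,\sigma)$, the resulting table has at least $gW$ entries. Theorem 3 bounds the number of scheduler states. It does not claim that the entries of this table are distinct. The constant $c_1$ obtained from F3 is very small, so Theorem 2 is the more useful bound at moderate orders.

**Remark 3.** The bounds also apply to limits of bounded approximations. Consider systems (3) with a fixed scheduler, fixed $N$ and $r$, integer state matrices, and uniformly bounded coefficients. If their outputs converge to those of (2) at each time, for every input and mode sequence, then a subsequence of the coefficients converges to an exact conversion.

**Remark 4.** It matters that $r$ bounds every step. In the proof of Theorem 1, one may instead re-encrypt all of $x(\tau)$ at once, every $k$ steps. This gives width one and an average of $n/k$ messages, with a peak of $n$ messages and an order exponential in $k$.

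## IV. Examples

### A. A Third-Order Controller

The obstruction already appears with coefficients $0$ and $1/2$. Let $n=3$, $G=\mathbf e_1$ and $H=\mathbf e_3^\top$. Take nine modes, indexed by pairs $(I,J)$ of two-element subsets of $\{1,2,3\}$. The matrix $U_{I,J}$ sends the unit vectors indexed by $I$ to those indexed by $J$, in order, and sends the remaining one to zero. Put $F_{I,J}=U_{I,J}/2$.

With $(\{1,2\},\{2,3\})$ as mode 1, Assumption 1 holds. The controller reduces to $(U_{I,J})$ under the $2$-adic absolute value, with $\lambda=1/2$.

Suppose that a conversion had $W=1$ and $r=1$. Lemma 2 would give a plane $X$ and a line $Y$ with $\operatorname{def}(U_{I,J};X,Y)\le1$ for all modes. But $X$ projects onto some coordinate plane $I$, and some coordinate plane $J$ meets $Y$ only at zero. That mode has defect two, a contradiction.

So two messages are necessary at width one, whatever the order. By Theorem 1, two are sufficient, and one is sufficient if the scheduler remembers the previous mode.

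### B. Seventh-Order Controllers

The controller simulated in [3] has seven states and uses one message. Consider a generic seventh-order controller scheduled over at least 25 modes. By Corollary 1, it needs exactly four messages if its matrices depend only on time and the current mode. To return to one message, a window of at least three past modes is necessary by Theorem 2, and five are sufficient by Theorem 1.

Special structure can avoid this cost. Suppose that $(F_1,H)$ is observable and that every $F_\sigma-F_1$ has rank at most $\rho$. Convert $F_1$ as in [3], and re-encrypt $\rho$ further signals that determine $(F_\sigma-F_1)x$. This uses $\rho+1$ messages and a single scheduler state.

## V. Conclusion

We have determined how far exact conversion to integer state matrices extends to switched controllers. For generic controllers with a fixed number of modes, re-encrypting at most $r$ scalars in each step requires $\Theta(n/r)$ bits of memory about past modes when $n/r$ is large. Neither a clock nor a larger order lowers this requirement. With no such memory and more than $n^2/2$ modes, exactly $\lceil n/2\rceil$ messages are needed.

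Three questions remain open: the gap of about a factor of two between Theorems 1 and 2 for long windows and many modes, the least average number of messages at a given order, and the least number of distinct real constants when internal signals may be re-encrypted.
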